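# EXPLORATION-INDUCED SPARSITY IN LONG-ONLY TANGENCY PORTFOLIOS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent method for sparse portfolio learning samples asset sets by adding one standard error of Gaussian noise to a forecast and greedily selecting $k$ of $N$ assets. We ask how much of the selection the noise has already done. Let $d$ be the squared maximum diversification ratio, let $t$ be the largest forecast in standard errors, and put $\kappa=d\ell(\ell+t)$ with $\ell\approx\sqrt{2\ln N}$. For every covariance matrix, the perturbed long-only tangency portfolio holds at most $2+(d-1)\ell(\ell+t)$ assets in expectation, with no cardinality limit imposed. The leading constant is sharp. Greedy selection reaches this portfolio exactly within $O(\kappa\log\kappa)$ steps, at any fixed confidence level. Even where the limit binds, the optimal portfolios for all $k$ can be computed in time $e^{O(\kappa)}$ with high probability. This time is polynomial when $d=O(1)$ and $t=O(\sqrt{\log N})$, and the order of its exponent is optimal under randomized Gap-ETH. None of the upper bounds requires an eigenvalue or rank condition.

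## 1 INTRODUCTION

Given a return signal $z\in\mathbb R^N$ with $N\ge2$ and a covariance estimate $\widehat\Sigma\succ0$, the long-only tangency portfolio on at most $k$ assets solves

$$\max\left\{\frac{z^\top w}{\sqrt{w^\top\widehat\Sigma w}}:\ w\ge\mathbf 0,\ \mathbf 1^\top w=1,\ \|w\|_0\le k\right\}.\tag{1}$$

Related selection problems are NP-hard even with one or two factors (Gondauri, 2026; Yi & Li, 2026). Greedy methods have approximation guarantees based on sparse eigenvalues (Das & Kempe, 2011) or on the $\ell_1$ norm of the solution (Shalev-Shwartz et al., 2010). Mixed-integer methods and safe screening return exact solutions, without a polynomial bound on the search (Bertsimas & Cory-Wright, 2022; Wada et al., 2026).

Long-only portfolios are often concentrated even when $k=N$. This has been analyzed for constant-correlation and one-factor covariances (Elton et al., 1976; Garnier-Brun et al., 2021; Kercheval & Sowunmi, 2026). Chen & Pittel (2021) prove sparsity for quadratic programs over the simplex with a random matrix, and suggest an extension to portfolios. Smoothed analysis offers a different model, in which an arbitrary instance is randomly perturbed (Spielman & Teng, 2004). It allows the covariance to remain arbitrary.

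The RA-STPO method of Anonymous (2027) performs such a perturbation as part of training. It adds Gaussian noise to a frozen forecast in order to explore asset sets. Its analysis then treats each draw as a worst-case input and guarantees a fraction $1-e^{-\gamma_{2k}}$ of the optimal squared Sharpe ratio, where $\gamma_{2k}\le1$ is a sparse eigenvalue. This leaves two questions about the draws themselves. Does the cardinality limit still bind? If it does, is selection still hard?

We answer both in terms of the parameter $\kappa$.

- We bound the expected number of holdings for an arbitrary covariance, with a sharp leading constant (Theorems 3.1 and 4.1).
- We show that the greedy rule becomes exactly optimal once $k$ is of order $\kappa\log\kappa$, however small $\gamma_{2k}$ is (Theorem 3.4).
- We show that the optimal supports for all $k$ satisfy a single knapsack inequality, which has $e^{O(\kappa)}$ solutions with high probability. A conditional lower bound matches the order of this exponent (Theorems 3.6 and 4.2).

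To our knowledge, these are the first results of each kind for general covariance matrices.

## 2 GAUSSIAN EXPLORATION FOR SPARSE PORTFOLIO OPTIMIZATION

### 2.1 The RA-STPO sampling rule

Let $m$ be the forecast, $T$ the window length, and $\sigma_i=(\widehat\Sigma_{ii}/T)^{1/2}$. A draw is $z=m+\sigma\odot\xi$ with $\xi\sim\mathcal N(\mathbf 0,I)$. Write $C$ for the correlation matrix of $\widehat\Sigma$, and set

$$\theta_i=m_i/\sigma_i,\qquad \zeta=\theta+\xi,\qquad f(v)=2\zeta^\top v-v^\top Cv.\tag{2}$$

If some $\zeta_i$ is positive, (1) is equivalent to maximizing $f$ over $k$-sparse $v\ge\mathbf 0$, with $w_i\propto v_i/\sigma_i$. Otherwise that maximizer is zero, which we count as holding no assets. All probabilities refer to $\xi$, with $C$ and $\theta$ fixed.

For $A\subseteq[N]$, let $u^A$ maximize $f$ over nonnegative vectors supported in $A$. Its residual is $\alpha^A=\zeta-Cu^A$. The greedy rule starts from $A_0=\emptyset$ and repeatedly adds the unused asset with the largest positive residual, breaking ties in a fixed order. It stops after $k$ additions or when no residual is positive.

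Our reference point is the solution without a cardinality limit:

$$u=u^{[N]},\qquad H=\operatorname{supp}(u),\qquad s=Cu-\zeta\ge\mathbf 0,\qquad x=u-s.\tag{3}$$

We call $x_i$ the *margin* of asset $i$. For a held asset it is the position. For any other asset, $-x_i=s_i$ is the additional signal needed to enter.

### 2.2 Implications of the long-only constraint

**Diversification and exposure.** The squared maximum diversification ratio (Choueifaty & Coignard, 2008) is

$$d=\max_{v\ge\mathbf 0,\ v\ne\mathbf 0}\frac{(\mathbf 1^\top v)^2}{v^\top Cv}>1.\tag{4}$$

One convex program computes it. If all correlations are at least $\rho>0$, then $d\le1/\rho$. If every asset has correlation at least $\beta>0$ with a market factor, then $d\le1/\beta^2$, whatever the remaining dependence. For a failure probability $0<\epsilon\le1/2$, define

$$t=\max\{0,\theta_1,\ldots,\theta_N\},\qquad \ell=\sqrt{2\ln(N/\epsilon)},\qquad \kappa=d\,\ell(\ell+t).\tag{5}$$

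The next proposition is a form of the known self-regularizing property of nonnegative least squares (Meinshausen, 2013; Slawski & Hein, 2013).

**Proposition 2.1.** *With $M=\max\{0,\xi_1,\ldots,\xi_N\}$, we have $\|u\|_1\le d(M+t)$ and $f(u)\le d(M+t)^2$.*

Bounded exposure does not by itself imply sparsity. Without noise, equal positive signals and equal correlations give a portfolio that holds all $N$ assets.

**Clipping.** RA-STPO replaces $\zeta$ by its positive part $\zeta_+$ before selection. This has no effect when correlations are nonnegative.

**Proposition 2.2.** *If $C$ is entrywise nonnegative, then $u^A$, $f(u^A)$, and $(\alpha^A)_+$ are the same for $\zeta$ and $\zeta_+$, for every $A$.*

Our theorems concern the unclipped signal and allow any $C$. They therefore also cover the clipped signal when $C$ is entrywise nonnegative. Remark A.1 shows that clipping can destroy sparsity otherwise.

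## 3 MAIN RESULTS

We first count the held assets and then the assets close to entry. The second count controls both greedy and exact selection. Appendix A contains all proofs.

### 3.1 The number of holdings

Gaussian integration by parts (Stein, 1981) relates the sensitivity of $u$ to its covariance with the noise, as in degrees-of-freedom calculations for constrained regression (Meyer & Woodroofe, 2000). Each held asset adds to the sensitivity, while Proposition 2.1 limits the covariance.

**Theorem 3.1** (Expected holdings)**.** *For every correlation matrix $C\succ0$ and every $\theta$,*

$$\mathbb E|H|\le2+(d-1)\,\ell(\ell+t).\tag{6}$$

The bound is strongest at $\epsilon=1/2$. For $t=0$, it becomes $2+2(d-1)\ln(2N)$. With $d=2$, for example, a universe of 465 assets then yields fewer than 16 holdings on average.

### 3.2 Assets close to entry

The margins depend on one another through the optimizer. The following inequality controls them jointly and holds for every $C$.

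**Lemma 3.2.** *For every nondecreasing, continuously differentiable $g:\mathbb R\to\mathbb R$,*

$$\mathbb E\prod_{i=1}^N\bigl(1+g'(x_i)\bigr)\exp\left\{-\xi_i\,g(x_i)-\tfrac12g(x_i)^2\right\}\le1.\tag{7}$$

The proof shifts each signal by $g(x_i)$ and shows that the shift is injective and expands volume. It combines a nonlinear Gaussian change of variables (cf. Ramer, 1974) with the normal map of Robinson (1992) and the injectivity argument for P-functions (Moré & Rheinboldt, 1973). Choosing $g'$ to peak at zero gives the next theorem.

**Theorem 3.3** (Margin profile)**.** *With probability at least $1-\epsilon$,*

$$M\le\ell\qquad\text{and}\qquad\sum_{i=1}^N\ln\bigl(1+e^{6\ell x_i}\bigr)\le12\kappa.\tag{8}$$

On this event $|H|\le18\kappa$, and at most $39\kappa$ assets have margin at least $-1/(6\ell)$. These counts follow because the corresponding summands are at least $\ln2$ and $\ln(1+e^{-1})$.

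### 3.3 Exact termination of greedy selection

A small optimal support does not ensure a short greedy run, because the rule can select assets whose weights later return to zero. Let $\tau$ be the number of additions it makes when no limit is imposed. If $\tau\le k$, the rule with limit $k$ returns $u$.

**Theorem 3.4** (Greedy exactness)**.** *For every $C\succ0$, every $\theta$, and every $k\ge1$,*

$$\Pr(\tau>k)\le\epsilon+\frac{30\,\kappa\ln(6\kappa)}{k}.\tag{9}$$

For bounded $d$ and $t=O(\sqrt{\log N})$, a limit of order $\log N\log\log N$ thus gives the exact optimum at any fixed confidence level. The eigenvalue guarantee $1-e^{-\gamma_{2k}}$ never exceeds $1-1/e$. In our proof, noise takes the place of curvature: little optimal weight can have its residual in the narrow interval between zero and the current maximum.

### 3.4 Exact selection at every cardinality

When $k<|H|$, an optimal portfolio may use assets outside $H$. The following deterministic lemma limits their total distance from entry, independently of $k$.

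**Lemma 3.5.** *For every $k$, the support of every maximizer of $f$ over $k$-sparse nonnegative vectors belongs to*

$$\mathcal F=\Bigl\{F\subseteq[N]:\ \sum_{i\in F}s_i\le2\sum_{i\notin F}u_i\Bigr\}.\tag{10}$$

This family is closed under taking subsets, so it can be listed by depth-first search.

**Algorithm 1** Exact selection for all cardinalities

1. Solve the convex problem in (3) for $u$ and $s$.
2. List $\mathcal F$, adding assets in increasing index order.
3. For each $F\in\mathcal F$, solve $C_{FF}v_F=\zeta_F$ with $v_{F^c}=\mathbf 0$. Retain $v$ if it is nonnegative.
4. For each $k$, return the retained $k$-sparse vector with the largest value of $f$.

**Theorem 3.6** (Smoothed exact selection)**.** *Algorithm 1 always returns an optimum for every $k$. It uses one convex quadratic program and $O(N^3|\mathcal F|)$ further arithmetic operations. With probability at least $1-\epsilon$,*

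$$|\mathcal F|\le e^{18\kappa}.\tag{11}$$

If $t\le r\sqrt{\ln N}$, taking $\epsilon=1/N$ gives $|\mathcal F|\le N^{36d(2+r)}$. The exponent involves neither $k$ nor the spectrum of $C$.

The closest precedent is the counting of solutions with small reduced cost in random linear integer programs (Goldberg & Marchetti-Spaccamela, 1984; Dey et al., 2023). Those programs have a fixed number of random constraints. Here the objective has an arbitrary full-rank quadratic term, and only the linear term is random.

## 4 SHARPNESS

Among markets with a given diversification ratio, the constant-correlation market asymptotically holds the most assets.

**Theorem 4.1** (Sharp constant)**.** *Fix $\epsilon$ and $d_0>1$. Let all off-diagonal entries of $C$ equal $1/d_0$, and let $\theta=t\mathbf 1$ with $0\le t\le N^{o(1)}$. As $N\to\infty$, we have $d\to d_0$ and*

$$\mathbb E|H|=(1+o(1))(d_0-1)\,\ell(\ell+t).\tag{12}$$

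Since $\tau\ge|H|$, greedy selection takes $\Omega(\kappa)$ steps in expectation on these instances.

For the computational lower bound we assume randomized Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017). Through the standard linear-size reductions (Papadimitriou & Yannakakis, 1991), it implies the following statement, which is all that we use.

> **(G)** There are an integer $\Lambda\ge1$ and constants $\eta,c_*\in(0,1)$ with this property. For graphs with $n=3k$ vertices and maximum degree at most $\Lambda$, no bounded-error algorithm running in time $O(e^{c_*n})$ distinguishes independence number at least $k$ from independence number at most $(1-\eta)k$.

Algorithms access real inputs by requesting their binary digits.

**Theorem 4.2** (Optimal exponent)**.** *Under (G), there are constants $c,K>0$ such that the following holds for all integers $d_0\ge2$ and $r\ge0$ with $d_0(1+r)\ge K$. No randomized algorithm running in time $O(N^{c\,d_0(1+r)})$ finds an optimal $k$-asset support with probability at least $2/3$ on every instance $(C,\theta,k)$ satisfying*

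$$C_{ij}\ge1/d_0,\qquad C\succeq\tfrac14I,\qquad 0\le\theta_i\le r\sqrt{\ln N}.\tag{13}$$

These instances have $d\le d_0$ and are unaffected by clipping. Together with Theorem 3.6, this gives smoothed complexity $N^{\Theta(d_0(1+r))}$. In particular, no single polynomial bound survives if either $d$ or $t/\sqrt{\ln N}$ is left unbounded.

## 5 CONCLUSION

When diversification is limited and forecasts are no larger than the extreme noise values, Gaussian exploration leaves logarithmically many holdings. It also makes greedy selection exact at a slightly larger cardinality, and it permits exact optimization in polynomial time at every cardinality.

The constants in (9) and (11) are too large to give useful guarantees at $k=10$ with a few hundred assets. We do not know whether the factor $\ln(6\kappa)$ in (9) is necessary. All optimality statements concern the perturbed objective and make no claim about realized returns.

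## REFERENCES

Anonymous. Regularization-aligned learning for sparse portfolio optimization. Submitted to ICLR, 2027.

D. Bertsimas and R. Cory-Wright. A scalable algorithm for sparse portfolio selection. *INFORMS Journal on Computing*, 2022.

S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

X. Chen and B. Pittel. On sparsity of the solution to a random quadratic optimization problem. *Mathematical Programming*, 2021.

Y. Choueifaty and Y. Coignard. Toward maximum diversification. *Journal of Portfolio Management*, 2008.

A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.

S. S. Dey, Y. Dubey, and M. Molinaro. Branch-and-bound solves random binary IPs in poly(n)-time. *Mathematical Programming*, 2023.

I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

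E. J. Elton, M. J. Gruber, and M. W. Padberg. Simple criteria for optimal portfolio selection. *Journal of Finance*, 1976.

J. Garnier-Brun, M. Benzaquen, S. Ciliberti, and J.-P. Bouchaud. A new spin on optimal portfolios and ecological equilibria. arXiv:2104.00668, 2021.

A. V. Goldberg and A. Marchetti-Spaccamela. On finding the exact solution of a zero-one knapsack problem. *STOC*, 1984.

D. Gondauri. Structural complexity of one-factor sparse portfolio selection. arXiv:2609.17626, 2026.

A. Kercheval and O. Sowunmi. The long-only minimum variance portfolio in a one-factor market: Theory and asymptotics. arXiv:2604.09986, 2026.

P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

N. Meinshausen. Sign-constrained least squares estimation for high-dimensional regression. *Electronic Journal of Statistics*, 2013.

M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 2000.

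J. Moré and W. Rheinboldt. On P- and S-functions and related classes of n-dimensional nonlinear mappings. *Linear Algebra and its Applications*, 1973.

T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 1965.

C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 1991.

R. Ramer. On nonlinear transformations of Gaussian measures. *Journal of Functional Analysis*, 1974.

S. M. Robinson. Normal maps induced by linear transformations. *Mathematics of Operations Research*, 1992.

S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 2010.

M. Slawski and M. Hein. Non-negative least squares for high-dimensional linear models. *Electronic Journal of Statistics*, 2013.

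D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *Journal of the ACM*, 2004.

C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 1981.

N. Wada, S. Ikeda, Y. Takano, and J. Gotoh. Safe screening rules for portfolio optimization with linear and cardinality constraints. arXiv:2608.01871, 2026.

S. Yi and Y. Li. Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738, 2026.

## A PROOFS AND SUPPLEMENTARY ANALYSIS

We use three elementary facts throughout.

**Optimality conditions.** The KKT conditions for $u^A$ are $\alpha^A_i\le0$ on $A$, with equality where $u_i^A>0$. Writing $\|h\|_C^2=h^\top Ch$, we also have

$$f(v+h)-f(v)=2(\zeta-Cv)^\top h-\|h\|_C^2.\tag{14}$$

**Margin coordinates.** Complementarity gives $u=x_+$ and $s=x_-:=(-x)_+$. Hence

$$\zeta=\Psi(x):=Cx_+-x_-.\tag{15}$$

Conversely, for any $x$, the vector $x_+$ satisfies the KKT conditions for the signal $\Psi(x)$. The optimizer is unique, so $\Psi$ is a piecewise linear bijection of $\mathbb R^N$. Almost surely, no margin is zero.

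**The noise maximum.** For $y\ge0$, a union bound gives $\Pr(M>y)\le\frac N2e^{-y^2/2}$. Integrating this tail yields

$$\Pr(M>\ell)\le\epsilon/2,\qquad \mathbb EM^2\le2\ln(N/2)+2\le\ell^2,\qquad \mathbb EM\le\ell.\tag{16}$$

Also, $\kappa\ge\ell^2\ge2\ln4$. We abbreviate $\lambda=6\ell$.

### A.1 Proofs of Propositions 2.1 and 2.2

*Proof of Proposition 2.1.* The KKT conditions give $f(u)=u^\top Cu=\zeta^\top u$. Thus

$$\|u\|_1^2/d\le f(u)\le(M+t)\|u\|_1,$$

which implies both bounds. □

*Proof of Proposition 2.2.* Let $v=u^A$ for the signal $\zeta$. If $v_i>0$, then $\zeta_i=(Cv)_i\ge v_i>0$, so clipping does not change the signal on the support. If $\zeta_i<0$, the residual of asset $i$ is nonpositive both before and after clipping, because $(Cv)_i\ge0$. Hence $v$ also satisfies the KKT conditions for $\zeta_+$, with the same value and positive residuals. □

**Remark A.1** (Clipping with hedges)**.** Let $Z_0,\ldots,Z_N$ be independent with unit variance. Give asset 1 the return $\frac12Z_0+\frac{\sqrt3}2Z_1$, and give asset $i\ge2$ the return $\frac12Z_0-\frac1{\sqrt2}Z_1+\frac12Z_i$. Then $d\le4$ and $C_{1i}<0$. Whenever only $\zeta_1$ is positive, clipping gives every other asset a positive residual against asset 1. By symmetry and uniqueness, the clipped optimum then holds all $N$ assets.

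### A.2 Proof of Theorem 3.1

*Proof.* The map $\zeta\mapsto u$ is Lipschitz. Near almost every $\zeta$, it is given by $u_H=C_{HH}^{-1}\zeta_H$ and $u_{H^c}=\mathbf 0$. Gaussian integration by parts, Proposition 2.1, and (16) give

$$\mathbb E\operatorname{tr}C_{HH}^{-1}=\mathbb E\,\xi^\top u\le d\,\mathbb E[M(M+t)]\le\kappa.\tag{17}$$

Let $h=|H|\ge2$. By (4), $\mathbf 1^\top C_{HH}\mathbf 1\ge h^2/d$, so the largest eigenvalue of $C_{HH}$ is at least $h/d$. The other $h-1$ eigenvalues therefore sum to at most $h(1-1/d)$. By Cauchy–Schwarz,

$$\operatorname{tr}C_{HH}^{-1}\ge\frac{(h-1)^2}{h(1-1/d)}\ge\frac{d}{d-1}(h-2).$$

The final lower bound also holds for $h<2$, where it is negative. Taking expectations and applying (17) proves (6). □

### A.3 Proof of Lemma 3.2

*Proof.* Define $\Psi_g(x)=\Psi(x)+g(x)$, with $g$ applied coordinatewise.

*Injectivity.* Let $x\ne y$. Suppose first that $h=x_+-y_+\ne\mathbf 0$. Since $h^\top Ch>0$, some $i$ has $h_i(Ch)_i>0$. After exchanging $x$ and $y$ if necessary, $h_i>0$ and $(Ch)_i>0$, and hence $x_i>y_i$. The scalar function $a\mapsto-a_-+g(a)$ is nondecreasing, so $\Psi_g(x)_i>\Psi_g(y)_i$.

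If instead $h=\mathbf 0$, then after a possible exchange some $i$ has $y_i<x_i\le0$. The same scalar function is strictly increasing on $(-\infty,0]$, and the conclusion is unchanged.

*Volume.* On the open orthant with positive set $H$, the Jacobian of $\Psi_g$ is block triangular. With $g_i'=g'(x_i)\ge0$,

$$\det D\Psi_g=\det\bigl(C_{HH}+\operatorname{diag}(g'_H)\bigr)\prod_{i\notin H}(1+g_i'),\qquad \det D\Psi=\det C_{HH}.$$

If $B\succ0$, $B_{ii}=1$, and $a\ge0$, then

$$\det(B+ae_ie_i^\top)=\bigl(1+a(B^{-1})_{ii}\bigr)\det B\ge(1+a)\det B.$$

Adding the diagonal entries one at a time gives $\det D\Psi_g\ge\det D\Psi\prod_{i=1}^N(1+g_i')$.

*Integration.* Let $\varphi_N$ be the standard Gaussian density. By (15), $x$ has density $\varphi_N(\Psi(x)-\theta)\det D\Psi(x)$. The images of the open orthants under $\Psi_g$ are disjoint, so a change of variables on each gives

$$1\ge\int\varphi_N(\Psi_g(x)-\theta)\det D\Psi_g(x)\,dx\ge\mathbb E\left[\frac{\varphi_N(\xi+g(x))}{\varphi_N(\xi)}\prod_{i=1}^N(1+g_i')\right].$$

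This is (7). □

### A.4 Proof of Theorem 3.3

*Proof.* Take $g(a)=2\int_{-\infty}^ae^{-\lambda|y|}dy$, so that $0\le g\le4/\lambda$. By Markov's inequality and (16), with probability at least $1-\epsilon$ the product in (7) is at most $2/\epsilon$ and $M\le\ell$. Work on this event.

Put $p_i=e^{-\lambda|x_i|}$. If $x_i\le0$, then $\lambda g(x_i)=2p_i$. If $x_i>0$, then $\lambda g(x_i)=2p_i+4(1-p_i)$. In both cases $\lambda g(x_i)\le2p_i+4\lambda u_i$. Since $\ell^2\ge5/3$, we have $\ell+2/\lambda\le\lambda/5$, and therefore

$$\xi_ig(x_i)+\tfrac12g(x_i)^2\le(\ell+2/\lambda)\,g(x_i)\le\tfrac25p_i+\tfrac45\lambda u_i.$$

The function $p\mapsto\ln\frac{1+2p}{1+p}$ is concave on $[0,1]$, so it is at least $p\ln\frac32\ge\frac25p$. The logarithm of the $i$th factor in (7) is thus at least

$$\ln(1+p_i)-\tfrac45\lambda u_i=\ln(1+e^{\lambda x_i})-\tfrac95\lambda u_i.$$

Proposition 2.1 gives $\lambda\|u\|_1\le6\kappa$. Moreover, $\ln(2/\epsilon)\le\ell^2/2\le\kappa/2$. Summing over $i$ gives

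$$\sum_i\ln(1+e^{\lambda x_i})\le\tfrac12\kappa+\tfrac{54}{5}\kappa\le12\kappa.\qquad\square$$

### A.5 Proof of Theorem 3.4

*Proof.* For $j\le\tau$, write $v^j=u^{A_j}$, $\alpha^j=\alpha^{A_j}$, and $\Delta_j=f(u)-f(v^j)$. For $j<\tau$, let $i_j$ be the next selected asset and $a_j>0$ its residual.

*Step 1: deterministic progress.* Applying (14) at $v^j$ with increments $a_je_{i_j}$ and $u-v^j$ gives

$$\Delta_{j+1}\le\Delta_j-a_j^2,\qquad \Delta_j\le2\sum_{i\notin A_j}u_i(\alpha_i^j)_+.\tag{18}$$

Applying it at $u$ gives $\Delta_j=2s^\top v^j+\|u-v^j\|_C^2$. Since $s+\alpha^j=C(u-v^j)$ and $C$ has unit diagonal, Cauchy–Schwarz yields

$$s_{i_j}\le s_{i_j}+a_j\le\|u-v^j\|_C\le\sqrt{\Delta_j}.\tag{19}$$

Define

$$W_j=\frac{2}{a_j^2}\sum_{i\notin A_{j+1}}u_i(\alpha_i^j)_+\quad(j<\tau),\qquad W_j=0\quad(j\ge\tau).$$

Call step $j$ *distant* if $x_{i_j}<-1/\lambda$. At a distant step $u_{i_j}=0$, so (18) gives $\Delta_j\le a_j^2W_j$. With (19), this shows that

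$$\Delta_j>\lambda^{-2},\qquad W_j>0,\qquad \Delta_{j+1}\le\Delta_je^{-1/W_j}.\tag{20}$$

*Step 2: a leave-one-out bound.* We claim that, for each fixed $j$,

$$\mathbb E\bigl[W_j\mathbf 1\{M\le\ell\}\bigr]\le2\kappa.\tag{21}$$

Fix $i$ and condition on the other noise coordinates $\xi_{-i}$. Let $U(y)$ be the value of $u_i$ when $\xi_i=y$. Adding the optimality inequalities for two signals gives $(\zeta-\zeta')^\top(u-u')\ge0$, so $U$ is nonnegative and nondecreasing.

Let $\varphi$ be the standard normal density. The hazard rate $\varphi(y)/\Pr(\xi_i>y)$ is increasing and is at most $\ell+1/\ell\le2\ell$ at $y=\ell$. For $y\le\ell$, it follows that

$$U(y)\varphi(y)\le2\ell\,U(y)\Pr(\xi_i>y)\le2\ell\,\mathbb E[u_i\mid\xi_{-i}].\tag{22}$$

Now run the greedy rule with asset $i$ deleted. This run depends only on $\xi_{-i}$. If $j<\tau$ and $i\notin A_{j+1}$, the two runs make the same first $j+1$ selections. Hence asset $i$ contributes nothing to $W_j$ unless the deleted run makes at least $j+1$ selections.

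In that case, let $\tilde v$ and $\tilde a>0$ be the iterate and selected residual of the deleted run at step $j$. Put $b=(C\tilde v)_i-\theta_i$. Whenever asset $i$ contributes, $a_j=\tilde a$ and $0<\alpha_i^j=\xi_i-b\le\tilde a$. By (22), its conditional expected contribution to the left side of (21) is at most

$$\int_b^{b+\tilde a}\frac{2(y-b)}{\tilde a^2}\,U(y)\varphi(y)\mathbf 1\{y\le\ell\}\,dy\le2\ell\,\mathbb E[u_i\mid\xi_{-i}].$$

Summing over $i$ and using $\mathbb E\|u\|_1\le d(\ell+t)$ proves (21).

*Step 3: counting steps.* If $k<78\kappa$, the right side of (9) exceeds one, so assume $k\ge78\kappa$. Suppose that (8) holds and $\tau>k$. No asset is selected twice, so at most $39\kappa\le k/2$ of the steps $0,\ldots,k$ are not distant. List the distant ones as $j_1<\cdots<j_{p+1}\le k$, where $p\ge k/2$.

The gaps $\Delta_j$ are nonincreasing, and $\Delta_0\le d(\ell+t)^2$ by Proposition 2.1. Use the contraction in (20) at $j_1,\ldots,j_p$ and its lower bound at $j_{p+1}$ to obtain

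$$\sum_{q=1}^p\frac1{W_{j_q}}\le\ln(\lambda^2\Delta_0)\le2\ln(6\kappa).$$

Cauchy–Schwarz then gives $\sum_{j<k}W_j\ge k^2/(8\ln(6\kappa))$. By (21) and Markov's inequality, this occurs together with $M\le\ell$ with probability at most $16\kappa\ln(6\kappa)/k$. Adding the probability that (8) fails proves (9). □

### A.6 Proofs of Lemma 3.5 and Theorem 3.6

*Proof of Lemma 3.5.* Let $v$ be a maximizer with support $F$. The empty set belongs to $\mathcal F$, so assume $F\ne\emptyset$. The residual $\alpha=\zeta-Cv$ vanishes on $F$. Let $\nu=v_p$ be the smallest positive entry of $v$.

For $j\notin F$, the vector $v+\nu(e_j-e_p)$ is feasible. Optimality and (14) imply

$$\alpha_j\le\nu(1-C_{pj})\le2\nu.$$

Since $\alpha+s=C(u-v)$ and $\alpha^\top v=s^\top u=0$, we have $0\le\|u-v\|_C^2=\alpha^\top u-s^\top v$. Therefore

$$\nu\sum_{i\in F}s_i\le s^\top v\le\alpha^\top u\le2\nu\sum_{i\notin F}u_i.\qquad\square$$

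*Proof of Theorem 3.6.* Every optimum solves the linear system on its support, so Lemma 3.5 proves correctness. Each listed set requires at most $N$ membership tests and one linear solve, which gives the operation count.

Each $F\in\mathcal F$ contributes at least one to the following sum:

$$|\mathcal F|\le\sum_{F\subseteq[N]}\exp\Bigl\{2\lambda\sum_{i\notin F}u_i-\lambda\sum_{i\in F}s_i\Bigr\}=\prod_i\bigl(e^{2\lambda u_i}+e^{-\lambda s_i}\bigr)\le e^{\lambda\|u\|_1}\prod_i\bigl(1+e^{\lambda x_i}\bigr).$$

The last inequality uses $u_is_i=0$. On the event (8), the right side is at most $e^{6\kappa}e^{12\kappa}$. □

**Remark A.2** (Correlated noise)**.** Suppose $\xi\sim\mathcal N(\mathbf 0,\Gamma)$ with $\Gamma_{ii}\le1$ and $\Gamma\succeq\gamma I$ for some $\gamma>0$. Write $\xi=\sqrt\gamma\,\xi'+\xi''$ with independent Gaussian terms and $\xi'$ standard. Condition on $\xi''$ and divide the signal by $\sqrt\gamma$, which changes no selection. Then (9) and (11) hold with $t$ replaced by $(t+\ell)/\sqrt\gamma$, with an additional failure probability $\epsilon/2$ for the event $\max_i\xi_i''>\ell$.

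### A.7 Proof of Theorem 4.1

*Proof.* Put $\rho=1/d_0$. Equal weights attain (4), so $d=N/(1+(N-1)\rho)\uparrow d_0$. Theorem 3.1 gives the upper bound.

For the lower bound, let $b=\rho\|u\|_1-t$. The KKT conditions give the cutoff rule $(1-\rho)u_i=(\xi_i-b)_+$ of Elton et al. (1976). Consequently,

$$\sum_i(\xi_i-b)_+=(d_0-1)(b+t),\qquad \xi^\top u\ge b\|u\|_1=d_0b(b+t)\ge-d_0t^2/4.\tag{23}$$

Fix $\delta\in(0,1)$ and set $b_0=(1-\delta)\ell$. The number of $i$ with $\xi_i>b_0+1$ is binomial, with mean $N^{2\delta-\delta^2+o(1)}\ge N^\delta$ for large $N$. By Chebyshev's inequality, this number is at least $N^\delta/2$ except with probability $4N^{-\delta}$.

On that event, $b\le b_0$ would imply $N^\delta/2\le(d_0-1)(\ell+t)$, which is false for large $N$. Thus $b>b_0$ there, and (23) gives

$$\mathbb E\,\xi^\top u\ge(1-4N^{-\delta})\,d_0(1-\delta)^2\ell(\ell+t)-d_0t^2N^{-\delta}.$$

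The last term tends to zero. Since $C\succeq(1-\rho)I$, the identity in (17) gives $\mathbb E|H|\ge(1-\rho)\,\mathbb E\,\xi^\top u$. Letting $N\to\infty$ and then $\delta\to0$ proves (12). □

### A.8 Proof of Theorem 4.2

We use two published facts.

- If a graph has adjacency matrix $E$, the minimum of $w^\top(I+E)w$ over the simplex is the reciprocal of its independence number (Motzkin & Straus, 1965).
- The maximum $Y$ of $L\ge2$ independent standard normals satisfies $\mathbb EY\sim\sqrt{2\ln L}$ as $L\to\infty$, and $\operatorname{Var}Y\le c_1/\ln L$ for an absolute constant $c_1$ (see Chatterjee, 2014).

The reduction gives each vertex many assets. The best noise value at each vertex is then nearly deterministic.

*Proof.* Let $G$ be a graph as in (G), with adjacency matrix $E$. Put

$$p=d_0(1+r),\qquad \rho=1/d_0,\qquad L=\lceil e^{n/(c_0p)}\rceil,$$

where $c_0>0$ will depend only on $\Lambda$ and $\eta$. Create $L$ assets per vertex, so that $N=nL$. With $J_L$ the all-ones matrix, define

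$$B=\tfrac12I_N+\tfrac12(I_n+E/\Lambda)\otimes J_L,\qquad C=\rho\mathbf 1\mathbf 1^\top+(1-\rho)B,\qquad \theta=r\lfloor\sqrt{\ln L}\rfloor\mathbf 1.$$

The matrix $B$ has unit diagonal and entries in $[0,1]$. Also $B\succeq I/2$, because $I_n+E/\Lambda\succeq0$. Hence (13) holds.

Sample $\xi$ and run the supposed algorithm with $k=n/3$. Accept if it returns a nonempty set of at most $k$ assets that supports a simplex vector $w$ with

$$k\,w^\top Bw<1+\eta/(2\Lambda).\tag{24}$$

This test is a convex quadratic program with rational data.

*Small independence number.* Join two distinct assets when their vertices are equal or adjacent. The resulting graph has the same independence number as $G$. Its adjacency matrix $E'$ satisfies $B\ge I+E'/(2\Lambda)$ entrywise. If the independence number is at most $(1-\eta)k$, every $k$-sparse simplex vector therefore satisfies

$$w^\top Bw\ge\Bigl(1-\frac1{2\Lambda}\Bigr)\frac1k+\frac1{2\Lambda(1-\eta)k}\ge\frac{1+\eta/(2\Lambda)}{k}.$$

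The test always rejects.

*Large independence number.* Suppose $G$ has an independent set of size $k$. Let $Y_a$ be the largest noise value at vertex $a$. Put $y_a=Y_a-\mathbb EY_a$ and $\mu=\theta_1+\mathbb EY_1$. By Markov's inequality, with probability at least $9/10$,

$$\|y\|_2^2\le10c_1n/\ln L\le10c_1c_0p.\tag{25}$$

Assume this event. For all sufficiently large $n$, we have $\mu\ge(1+r)\sqrt{\ln L}$, $\|y\|_2\le\mu/3$, and $1/k\le\rho$.

Let $w^0$ place weight $1/k$ on the best asset of each vertex in the independent set. Then $(w^0)^\top Bw^0=1/k$ and $\zeta^\top w^0\ge\mu-\|y\|_2/\sqrt k>0$. Every optimal $k$-sparse vector is thus nonzero. Write one as $Rw$, with $R>0$ and $w$ in the simplex, and put $q=w^\top Bw\in[1/k,1]$.

The vector $\bar w$ of total weights at each vertex satisfies $\|\bar w\|_2^2\le2q$. Hence

$$\zeta^\top w\le\mu+\|y\|_2\sqrt{2q}\le\tfrac32\mu,\qquad \zeta^\top w^0\ge\mu-\|y\|_2\sqrt q\ge\tfrac12\mu.\tag{26}$$

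The optimal value equals $R\,\zeta^\top w$. It is at least the best value on the ray through $w^0$, which is

$$\frac{(\zeta^\top w^0)^2}{(w^0)^\top Cw^0}\ge\frac{\mu^2}{8\rho}.$$

Therefore $R\ge\mu d_0/12$. Next, $f(Rw)\ge f(Rw^0)$ and (26) give

$$R(1-\rho)(q-1/k)\le2\zeta^\top(w-w^0)\le5\|y\|_2\sqrt q.$$

Using $1-\rho\ge1/2$ and (25), we obtain

$$\sqrt{kq}-1\le\frac{\sqrt k\,(q-1/k)}{\sqrt q}\le\frac{120\|y\|_2\sqrt k}{\mu d_0}\le\frac{240\sqrt{c_1}\,n}{p\ln L}\le240\sqrt{c_1}\,c_0.$$

Choose $c_0$ small enough that this implies (24). The test then accepts with probability at least $9/10-1/3>1/2$. It has no false acceptances, so two independent repetitions give bounded error.

*Running time.* Constructing the instance, sampling the requested digits of the signal with negligible statistical error, and running the algorithm and the test take time

$$N^{O(1+cp)}=n^{O(1+cp)}\exp\left\{O\!\left(\frac{(1/p+c)\,n}{c_0}\right)\right\}.$$

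The constants in the exponents are absolute. For $c$ sufficiently small and $p\ge K$ sufficiently large, this is $O(e^{c_*n})$, contradicting (G). □
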